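# The Cost of Projecting after Every Block in Constrained Block Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected block iterative method (P-BIM) passes through $p$ blocks of a linear system and projects onto a convex set $C$ after each block. We determine how much slower a cycle of this method can be than a step of the projected simultaneous method. Without constraints, and with the best relaxation, the loss is known to be of order $\log p$. We prove that it is at most of order $\log^2p$ for every closed convex set, also for split feasibility problems in Hilbert space. This order is attained on the unit cube, for all admissible relaxation strategies. On the nonnegative orthant, after a short initial phase, only one logarithm is lost. For noisy data we bound the limiting error. Both this bound and the general rate bound are sharp up to absolute constants, jointly in the number of blocks, the condition number and the relaxation parameter, for all parameters up to that of the unrelaxed method.

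## 1. Introduction

Algebraic reconstruction in tomography leads to the problem
$$\text{find } x\in C \text{ such that } Ax=b, \tag{1.1}$$
where $C$ is closed and convex, typically the nonnegative orthant or the unit cube. One can treat all equations at once and then project onto $C$, which gives projected SIRT (P-SIRT). One can also visit $p$ blocks of equations in turn and project after each of them, which gives P-BIM. A cycle of P-BIM uses the matrix as often as a step of P-SIRT. We ask how much less the cycle can achieve, and whether the answer depends on the shape of $C$.

### 1.1. Some background

Mirzapour, Cegielski and Elfving [12] proved that P-BIM converges on consistent problems, and that it converges linearly when the constraints are polyhedral. Their proof uses the regularity theory of [5], and they state no explicit rate. The quantitative arguments we know for cyclic methods with convex projections, e.g. [1, 2, 5, 13], estimate the motion within a cycle by adding up step lengths. This loses a power of $p$.

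Much more is known without constraints. Oswald [14] and Oswald and Zhou [15] showed that the rates of SOR and of Kaczmarz's method depend only logarithmically on the number of equations, and the logarithm is needed [14]. The reason is that a cycle is described by the lower triangular part of $AA^T$, and triangular truncation has norm of order $\log p$ [8]. See [4, 19] for recent work on unconstrained cyclic methods.

Sun and Hong [18] applied triangular truncation to coordinate descent for quadratic functions with separable constraints. There each variable changes once per cycle, so a triangular matrix is still available. In P-BIM every variable may be moved and projected $p$ times per cycle, and this description is lost. For projected methods with random control, which we do not study, see [9].

### 1.2. Block-iterative algorithms

Let $A_1,\dots,A_p$ be the nonzero row blocks of $A$, where $p\ge2$, and let $b^1,\dots,b^p$ be the blocks of $b$. Weight matrices are absorbed into the blocks. Throughout, the system is scaled so that $\|A\|=1$, and
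$$\beta=\max_t\|A_t\|^2\le 1,\qquad \ell=\lceil\log_2p\rceil+1,\qquad [k]=(k \bmod p)+1 .$$
P-BIM is the iteration
$$x^0\in C,\qquad x^{k+1}=P_C\big(x^k+\theta_kA_{[k]}^T(b^{[k]}-A_{[k]}x^k)\big). \tag{1.2}$$
We use the same set $C$ for all blocks, as in the experiments of [12]. Remark 5.3 shows that this restriction is necessary.

Let $\Omega\neq\emptyset$ be the solution set of (1.1), and put $d(x)=\operatorname{dist}(x,\Omega)$. We measure conditioning by a number $\kappa\ge1$ such that
$$d(x)\le\kappa\|b-Ax\|\qquad\text{for all }x\in C. \tag{1.3}$$
Such a number exists if $C$ is polyhedral [7]. Under (1.3), a step of P-SIRT with relaxation parameter $1$ multiplies $d^2$ by at most $1-\kappa^{-2}$.

For $C=\mathbb R^n$, single rows of equal norm and $\theta_k=\theta$, the bound of [14, 15] (see [16, Theorem 1]) says that a cycle multiplies $d^2$ by at most
$$1-\frac{(2-\theta\beta)\,\theta}{\kappa^2\big(1+\frac12\theta\lfloor\log_22p\rfloor\big)^2}.$$
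Our main result is that the projections square the logarithm in this formula.

**Theorem 1.1.** *Consider problems satisfying (1.3).*

(i) *Let $C$ be any closed convex set and let $\theta_k=\theta\in(0,2/\beta)$. Then every cycle multiplies $d^2$ by at most*
$$1-\frac{(2-\theta\beta)\,\theta}{\kappa^2\big(1+\frac12\theta\ell^2\big)^2}. \tag{1.4}$$
*For $\theta=2/\ell^2$ this is at most $1-1/(2\kappa^2\ell^2)$.*

(ii) *For all $p\ge2^{10}$ and $\kappa\ge\sqrt2$ there is a problem with a polyhedral cone $C$ on which (1.4) is sharp in the following sense. For each $\theta\in(0,1/\beta]$ there is $x^0\notin\Omega$ such that every cycle multiplies $d^2$ by at least $1-c\,\theta\kappa^{-2}(1+\frac12\theta\ell^2)^{-2}$, where $c$ is an absolute constant.*

(iii) *For the same $p$ and $\kappa$ there is a problem with $C=[0,1]^n$ and $x^0=0$ on which at least $\kappa^2\ell^2/576-1$ cycles are needed to halve $d$, for every choice of $\theta_k\in[0,2/\beta]$.*

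(iv) *If $C$ is the nonnegative orthant and $\theta_k=1/\ell$, then*
$$d(x^{(N+1)p})^2\le\frac32\Big(1-\frac1{22\kappa^2\ell}\Big)^{N-N_0}d(x^0)^2\qquad\text{for }N\ge N_0:=\lceil3\ell\log_2\ell\rceil .$$

Thus, with the best relaxation, the worst-case number of cycles needed to halve the error is of order $\kappa^2\log^2p$, both for the cube and for general convex sets. If the upper bounds of the cube are removed, $O(\kappa^2\log p)$ cycles per halving suffice after the initial phase.

The examples include matrices with orthonormal rows. For these, Kaczmarz's method without constraints terminates after one cycle. By (i) and (ii), the same method with projections and $\theta=1$ has worst-case factor $1-\Theta(\log^{-4}p)$ per cycle, even when $\kappa=\sqrt2$.

### 1.3. Noise-error

Let $b=\bar b+\delta b$, and let $\bar x^k$ denote the iterates for the exact data $\bar b$. The bounds in [6, 12] for the noise error $x^k-\bar x^k$ describe its growth with $k$. We study the level that the error can finally reach, and how this level depends on $p$.

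**Theorem 1.2.** *Let $\Omega$, $d$ and (1.3) refer to $\bar b$. Run (1.2) with the data $b$ and $\theta_k=\theta\in(0,1/\beta]$. Then*
$$\limsup_{k\to\infty}d(x^k)\le(2+\theta\ell^2)\,\kappa\|\delta b\|. \tag{1.5}$$
*For the problem in Theorem 1.1(ii) there is noise of any prescribed norm such that, for every $x^0\in C$,*
$$\limsup_{k\to\infty}d(x^k)=\limsup_{k\to\infty}\|x^k-\bar x^k\|\ge\tfrac1{204}\,\theta\ell^2\kappa\|\delta b\|.$$

With orthonormal rows and $\theta=1$, the unconstrained noise error never exceeds $\|\delta b\|$. The projections can therefore amplify noise by a factor of order $\log^2p$ on a well-conditioned problem.

### 1.4. Organization

Section 2 proves a nonlinear substitute for the triangular truncation inequality and deduces Theorem 1.1(i). Section 3 treats noisy data. Section 4 discusses relaxation and proves Theorem 1.1(iv). All lower bounds are proved in Section 5.

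## 2. Hilbert space analysis

### 2.1. Block split feasibility

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_p$ be real Hilbert spaces. Let $A_t:\mathcal H\to\mathcal H_t$ be nonzero bounded linear operators such that $Ax=(A_1x,\dots,A_px)$ defines an operator of norm $1$. Let $C\subseteq\mathcal H$ and $Q_t\subseteq\mathcal H_t$ be nonempty, closed and convex. Put
$$r_t(x)=P_{Q_t}(A_tx)-A_tx,\qquad r(x)=(r_1(x),\dots,r_p(x)),$$
and assume that $\Omega=\{x\in C:r(x)=0\}$ is nonempty. Following [12], consider
$$x^0\in C,\qquad x^{k+1}=T_kx^k,\qquad T_kx=P_C\big(x+\theta_kA_{[k]}^*r_{[k]}(x)\big). \tag{2.1}$$
The choice $Q_t=\{b^t\}$ gives (1.2). In this setting (1.3) means that $d(x)\le\kappa\|r(x)\|$ on $C$.

Since $\mathrm{Id}-P_{Q_t}$ is firmly nonexpansive,
$$\langle r_t(x)-r_t(x'),A_t(x-x')\rangle\le-\|r_t(x)-r_t(x')\|^2 .$$
In particular $\|r_t(x)-r_t(x')\|\le\|A_t(x-x')\|$. Let $\theta_k\ge0$ and put $\lambda_k=\theta_k\|A_{[k]}\|^2$. Since $P_C$ is nonexpansive, expanding the square gives the standard estimate
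$$\|T_kx-T_kx'\|^2\le\|x-x'\|^2-\theta_k(2-\lambda_k)\|r_{[k]}(x)-r_{[k]}(x')\|^2. \tag{2.2}$$

### 2.2. The motion within a cycle

**Lemma 2.1.** *Let $x_0\in C$, let $u=(u_1,\dots,u_p)$ with $u_t\in\mathcal H_t$ be arbitrary, and put $x_t=P_C(x_{t-1}+A_t^*u_t)$. Then*
$$\|x_p-x_0\|\le\ell\,\|u\|, \tag{2.3}$$
$$\Big(\sum_{t=1}^p\|A_t(x_{t-1}-x_0)\|^2\Big)^{1/2}\le\frac{\ell^2-1}2\,\|u\|. \tag{2.4}$$
*If $C=\mathcal H$, the constant in (2.4) can be replaced by $\ell-1$.*

For $C=\mathcal H$ this is the classical bound for triangular truncation. For the nonnegative cone of $L^2$ and $x_0=0$, inequality (2.3) is a form of the Rademacher–Menshov inequality [11, 17]; see (4.3). We use the bisection familiar from both results. The additional point is that the two quantities in the lemma control each other, so the induction needs no linearity.

*Proof.* For an interval $I=\{i+1,\dots,j\}\subseteq\{1,\dots,p\}$ put
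$$U_I^2=\sum_{t\in I}\|u_t\|^2,\qquad D_I^2=\sum_{t\in I}\|A_t(x_{t-1}-x_i)\|^2,\qquad X_I=\|x_j-x_i\|.$$
Since $x_i\in C$ and $\|A_t\|\le1$,
$$\|x_t-x_i\|^2\le\|x_{t-1}-x_i\|^2+2\langle u_t,A_t(x_{t-1}-x_i)\rangle+\|u_t\|^2 .$$
Summation over $t\in I$ gives
$$X_I^2\le2U_ID_I+U_I^2. \tag{2.5}$$

Next split $I$ into $J=\{i+1,\dots,i'\}$ and $J'=\{i'+1,\dots,j\}$. For $t\in J'$ write
$$A_t(x_{t-1}-x_i)=A_t(x_{t-1}-x_{i'})+A_t(x_{i'}-x_i).$$
Since $\|A\|=1$, we have $\sum_{t\in J'}\|A_t(x_{i'}-x_i)\|^2\le X_J^2$. The triangle inequality in the product space now yields
$$D_I\le(D_J^2+D_{J'}^2)^{1/2}+X_J. \tag{2.6}$$

We claim that $D_I\le\frac12(m^2-1)U_I$ whenever $|I|\le2^{m-1}$. By (2.5), the claim implies $X_I\le mU_I$ for these intervals. It is true for $m=1$, because $D_I=0$ when $|I|=1$.

Assume the claim for $m$, and let $2\le|I|\le2^m$. Split $I$ into two intervals of length at most $2^{m-1}$. By (2.6),
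$$D_I\le\tfrac12(m^2-1)U_I+mU_J\le\tfrac12\big((m+1)^2-1\big)U_I .$$
This proves the claim. Taking $m=\ell$ gives (2.3) and (2.4).

If $C=\mathcal H$, then $X_J=\|\sum_{t\in J}A_t^*u_t\|\le U_J$, and the same induction gives $D_I\le(m-1)U_I$. ∎

**Theorem 2.2.** *Suppose that $0<\underline\theta\le\theta_k\le\overline\theta$ and $\lambda_k\le\lambda<2$ for all $k$, and put*
$$\tau=\frac{(2-\lambda)\,\underline\theta}{(1+\frac12\overline\theta\ell^2)^2}.$$
*Then the iterates (2.1) satisfy*
$$\|x^{(N+1)p}-z\|^2\le\|x^{Np}-z\|^2-\tau\|r(x^{Np})\|^2\qquad(z\in\Omega,\ N\ge0). \tag{2.7}$$
*Consequently $\min_{0\le j<N}\|r(x^{jp})\|^2\le d(x^0)^2/(\tau N)$. If (1.3) holds, every cycle multiplies $d^2$ by at most $1-\tau/\kappa^2$.*

*Proof.* Write $x_t=x^{Np+t}$, and let $g_t=r_t(x_{t-1})$ be the residuals used during the cycle. Apply (2.2) with $x'=z$ and sum over the cycle:
$$\|x_p-z\|^2\le\|x_0-z\|^2-(2-\lambda)\underline\theta\|g\|^2. \tag{2.8}$$
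We have $\|r_t(x_0)-g_t\|\le\|A_t(x_{t-1}-x_0)\|$. Lemma 2.1 with $u_t=\theta_{Np+t-1}g_t$ therefore gives
$$\|r(x_0)\|\le\big(1+\tfrac12\overline\theta\ell^2\big)\|g\|.$$
Inserting this into (2.8) proves (2.7). Summing (2.7) gives the residual bound, and choosing $z=P_\Omega x^{Np}$ gives the last assertion. ∎

Theorem 1.1(i) is the case $\theta_k=\theta$ and $\lambda=\theta\beta$. The residual bound does not use (1.3), so it also applies to ill-posed problems. The proof allows the order of the blocks to change from cycle to cycle.

**Remark 2.3.** Put $p_*=\sum_t\|A_t\|^2\in[1,p]$. Lemma 2.1, and hence all our upper bounds, remain true with $\ell$ replaced by $\lceil\log_2p_*\rceil+3$.

To see this, collect consecutive blocks into groups, closing a group as soon as its sum of $\|A_t\|^2$ reaches $1$. There are at most $\lceil p_*\rceil$ groups, and each has sum at most $2$. Within a group $I=\{i+1,\dots,j\}$,
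$$\|x_{t-1}-x_i\|\le\sum_{s\in I}\|A_s\|\|u_s\|\le\sqrt2\,U_I,$$
so $D_I\le2U_I$. Start the induction with $m=3$ on single groups, and bisect between groups.

For single rows $p_*\le\operatorname{rank}A$. As in the linear theory [15], the number of equations then drops out of the bounds.

## 3. P-BIM with noisy data

Let $Q_t=\{b^t\}$, $b=\bar b+\delta b$ and $\delta=\|\delta b\|$. In this section $\Omega$, $d$ and (1.3) refer to $\bar b$.

**Theorem 3.1.** *Assume (1.3). Let $\theta_k=\theta\in(0,1/\beta]$ and $G=1+\frac12\theta\ell^2$. Then the noisy iterates satisfy*
$$d(x^{Np})^2\le\Big(1-\frac{\theta}{2\kappa^2G^2}\Big)^Nd(x^0)^2+4G^2\kappa^2\delta^2 .$$

*Proof.* Let $\bar x^k$ be any noise-free sequence of iterates. Put $e^k=x^k-\bar x^k$ and $t=[k]$. Then $\|e^{k+1}\|\le\|e^k+\theta A_t^*(\delta b^t-A_te^k)\|$. Expanding the square and using $\theta\beta\le1$, we get
$$\|e^{k+1}\|^2\le\|e^k\|^2-\theta\|A_te^k\|^2+\theta\|\delta b^t\|^2. \tag{3.1}$$

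Write $x_t=x^{Np+t}$ and $\bar g_t=\bar b^t-A_tx_{t-1}$. Apply (3.1) to the constant noise-free sequence $P_\Omega x_0$ and sum over the cycle:
$$d(x_p)^2\le d(x_0)^2-\theta\|\bar g\|^2+\theta\delta^2 .$$
Lemma 2.1 applies with $u=\theta(\bar g+\delta b)$, so
$$d(x_0)\le\kappa\|\bar b-Ax_0\|\le\kappa\big(\|\bar g\|+\tfrac12\ell^2\|u\|\big)\le\kappa G(\|\bar g\|+\delta).$$
Hence $\|\bar g\|^2\ge d(x_0)^2/(2\kappa^2G^2)-\delta^2$, and
$$d(x_p)^2\le\Big(1-\frac\theta{2\kappa^2G^2}\Big)d(x_0)^2+2\theta\delta^2 .$$
The factor lies in $(0,1)$, because $G^2\ge2\theta\ell^2$. Summing the geometric series completes the proof. ∎

We may start the iteration at any of $x^0,\dots,x^{p-1}$ and renumber the blocks cyclically. Theorem 3.1 therefore implies (1.5).

**Remark 3.2.** If $x^0=\bar x^0$, the elementary inequality (3.1) alone gives $\|x^{Np}-\bar x^{Np}\|\le\sqrt{N\theta}\,\delta$. This is the square-root growth found in [12], without the reciprocal of a smallest singular value that appears there.

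## 4. Relaxation parameters

The function $\theta/(1+\frac12\theta\ell^2)^2$ is largest at
$$\theta=2/\ell^2. \tag{4.1}$$
With this rule every cycle multiplies $d^2$ by at most $1-1/(2\kappa^2\ell^2)$, and the limiting error (1.5) is at most $4\kappa\|\delta b\|$. The rule requires no knowledge of $\kappa$ or of the noise. For an unscaled system it reads $\theta=2/(\ell^2\|A\|^2)$.

For nonnegativity constraints the larger value $\theta=1/\ell$ gives a better rate. The reason is that the corrections made by the projection all have the same sign. They cannot cancel, so they are controlled by the net displacement in a cycle. The following result contains Theorem 1.1(iv).

**Theorem 4.1.** *Let $\mathcal H$ be $\mathbb R^n$ or an $L^2$ space, let $C=\{x:x\ge0\}$, and assume (1.3). Then the iterates (2.1) with $\theta_k=\theta=1/\ell$ satisfy the estimate in Theorem 1.1(iv).*

*Proof.* For $u=(u_1,\dots,u_p)$ define the pointwise maximum
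$$\mathcal M(u)=\max_{0\le s\le p}\ \sum_{t>s}A_t^*u_t\ \ge0 .$$
The map $\mathcal M$ is subadditive. The recursion in Lemma 2.1 now reads $x_t=\max\{x_{t-1}+A_t^*u_t,0\}$. Induction gives Lindley's formula [10],
$$x_p=\max\{x_0+A^*u,\ \mathcal M(u)\}. \tag{4.2}$$
Taking $x_0=0$ and using (2.3), we obtain
$$\|\mathcal M(u)\|\le\ell\|u\|. \tag{4.3}$$

Put $v_N=x^{Np}$. Let $g^N$ be the vector of residuals used between $v_N$ and $v_{N+1}$, and put
$$u^N=\theta g^N,\qquad E_N=d(v_N)^2,\qquad \Delta_N=\ell\,\|v_{N+1}-v_N\| .$$
Since $\lambda_k\le1$, inequality (2.8) gives
$$E_{N+1}\le E_N-\theta\|g^N\|^2. \tag{4.4}$$

*Step 1: the residual.* Fix $N$, and write $x_t=x^{Np+t}$ and $u=u^N$. The corrections $\nu_t=x_t-x_{t-1}-A_t^*u_t$ are nonnegative. Their sum $\nu=x_p-x_0-A^*u$ satisfies $\|\nu\|\le\Delta_N/\ell+\|u\|$. For every $\eta=(\eta_1,\dots,\eta_p)$,
$$\sum_t\Big\langle\eta_t,A_t\sum_{s<t}\nu_s\Big\rangle=\sum_s\Big\langle\nu_s,\sum_{t>s}A_t^*\eta_t\Big\rangle\le\langle\nu,\mathcal M(\eta)\rangle\le\ell\|\nu\|\|\eta\| .$$
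So the vector $(A_t\sum_{s<t}\nu_s)_t$ has norm at most $\ell\|\nu\|$.

Now $x_{t-1}-x_0=\sum_{s<t}A_s^*u_s+\sum_{s<t}\nu_s$, and the first sum is covered by the linear case of Lemma 2.1. The left side of (2.4) is therefore at most
$$(\ell-1)\|u\|+\ell\|\nu\|\le2\|g^N\|+\Delta_N .$$
As in the proof of Theorem 2.2, it follows that $\|r(v_N)\|\le3\|g^N\|+\Delta_N$. By (1.3),
$$E_N\le10\kappa^2\big(\|g^N\|^2+\Delta_N^2\big). \tag{4.5}$$

*Step 2: the displacement.* Let $N\ge1$. By (4.2) we have $v_N\ge\mathcal M(u^{N-1})$. Using (4.2) again, together with subadditivity,
$$A^*u^N\le v_{N+1}-v_N\le\max\{A^*u^N,\ \mathcal M(u^N-u^{N-1})\}.$$
Pointwise, the square of the middle term is at most $(A^*u^N)^2+\mathcal M(u^N-u^{N-1})^2$. With (4.3) this gives
$$\Delta_N^2\le\|g^N\|^2+\ell^2\|g^N-g^{N-1}\|^2 .$$
Next apply (2.2) to the pairs $x^k,x^{k-p}$ and sum over a cycle:
$$\theta\ell^2\|g^N-g^{N-1}\|^2\le\Delta_{N-1}^2-\Delta_N^2 .$$
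The last two inequalities imply
$$(1+\theta)\Delta_N^2\le\Delta_{N-1}^2+\theta\|g^N\|^2. \tag{4.6}$$

*Step 3: the rate.* Put $V_N=2E_{N+1}+\Delta_N^2$. By (4.4) and (4.6),
$$V_N\le V_{N-1}-\theta\big(\|g^N\|^2+\Delta_N^2\big).$$
By (4.4) and (4.5), $V_N\le21\kappa^2(\|g^N\|^2+\Delta_N^2)$. Hence
$$V_N\le\Big(1+\frac1{21\kappa^2\ell}\Big)^{-1}V_{N-1}\le\Big(1-\frac1{22\kappa^2\ell}\Big)V_{N-1}.$$

It remains to bound $V_{N_0}$. By (2.3) and (4.4), $\Delta_0^2\le\ell^2\|g^0\|^2\le\ell^3E_0$. Iterate (4.6), using (4.4) and $(1+\theta)^\ell\ge2$:
$$\Delta_N^2\le2^{-N/\ell}\ell^3E_0+E_0-E_{N+1}.$$
For $N=N_0$ the first term is at most $E_0$, so $V_{N_0}\le3E_0$. Since $E_{N+1}\le V_N/2$, the theorem follows. ∎

## 5. Worst-case examples

In this section each block is a single row. Fix $p\ge2^{10}$ and $\kappa\ge\sqrt2$, and put $\varepsilon=\sqrt2/\kappa\le1$. We write $\mathbf 1$ for a vector of ones and $\operatorname{av}(z)$ for the mean of the entries of $z$.

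Both examples use a discrete Hilbert transform. Matrices of this type are the classical extremal examples for triangular truncation [8]. Define $h\in\mathbb R^p$ by
$$h(j)=\frac1p\cot\frac{\pi(j-\frac12)}p .$$
Let $S$ be the cyclic shift on $\mathbb R^p$, and let $H$ be the circulant matrix with rows $h_t=S^{t-1}h$.

For $\zeta=e^{2\pi i(j-1/2)/p}$ we have $\zeta^p=-1$, and so
$$\sum_{m=1}^{p-1}\zeta^m=\frac{1+\zeta}{1-\zeta}=ip\,h(j).$$
Thus the discrete Fourier transform of $h$ vanishes at frequency zero and has modulus one at all other frequencies. Hence
$$HH^T=H^TH=\mathrm{Id}-\tfrac1p\mathbf 1\mathbf 1^T. \tag{5.1}$$

Put $w=\|h\|_1$. Since $h(p+1-j)=-h(j)$ and the cotangent decreases on $(0,\pi/2]$,
$$w\ge\frac2\pi\int_{\pi/(2p)}^{\pi/2}\cot\varphi\,d\varphi\ge\frac2\pi\ln\frac{2p}\pi\ge\frac{\log_2p+2}{3}\ge\max\Big\{4,\frac\ell3\Big\}. \tag{5.2}$$

Let $s(j)=1$ for $1\le j\le p/2$ and $s(j)=-1$ otherwise, and put $s_t=S^{t-1}s$. Then $\langle h_t,s_t\rangle=w$, and $s_{t+1}$ differs from $s_t$ in exactly two entries.

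We use these sign vectors to build a closed chain of points in $C$, far from $\Omega$, whose $t$th point satisfies the $t$th equation. Neighbouring points of the chain are close, so the iterates can leave it only slowly.

### 5.1. The unit cube

Let $q=\lfloor pw^2/\varepsilon^2\rfloor$, $n=p+q$ and $C=[0,1]^n$. Write $x=(z,y)\in\mathbb R^p\times\mathbb R^q$. Let $A$ have the rows
$$a_t=\Big(h_t,\ \frac{\varepsilon}{\sqrt{pq}}\mathbf 1\Big),$$
and let $b=A(\frac12\mathbf 1)=\frac\varepsilon2\sqrt{q/p}\;\mathbf 1$. By (5.1),
$$AA^T=\mathrm{Id}-\tfrac{1-\varepsilon^2}{p}\mathbf 1\mathbf 1^T. \tag{5.3}$$
So $\|A\|=1$, and the rows are orthonormal if $\varepsilon=1$.

**Theorem 5.1.** *This problem satisfies (1.3). Let $x^0=0$ and $\theta_k\in[0,2/\beta]$. If $d(x^k)\le\frac12d(x^0)$, then $k/p\ge\kappa^2w^2/64-1$.*

By (5.2), this proves Theorem 1.1(iii).

*Proof.* By (5.1),
$$\|Ax-b\|^2=\|z-\operatorname{av}(z)\mathbf 1\|^2+\varepsilon^2q\big(\operatorname{av}(y)-\tfrac12\big)^2 .$$
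So $\Omega$ consists of the points of $C$ for which $z$ is constant and $\operatorname{av}(y)=\frac12$.

Let $x\in C$ with $\alpha=\operatorname{av}(y)\ge\frac12$. The vector $y'=y/(2\alpha)$ lies in $[0,1]^q$ and has mean $\frac12$. Since $\|y\|^2\le q\alpha$, we have $\|y-y'\|^2\le2q(\alpha-\frac12)^2$. The case $\alpha<\frac12$ follows by the symmetry $y\mapsto\mathbf 1-y$. Comparing $x$ with $(\operatorname{av}(z)\mathbf 1,y')\in\Omega$ gives (1.3) with $\kappa=\sqrt2/\varepsilon$.

Put $\gamma=(\varepsilon/w)\sqrt{q/p}\le1$ and
$$f_t=\big(\tfrac12\mathbf 1+\tfrac\gamma2s_t,\ 0\big)\in C .$$
Then $\langle a_t,f_t\rangle=\gamma w/2=b^t$. So $T_kf_{[k]}=f_{[k]}$, and (2.2) gives
$$\|x^{k+1}-f_{[k]}\|\le\|x^k-f_{[k]}\| .$$
Replacing $f_{[k]}$ by $f_{[k+1]}$ changes two coordinates. Within the unit cube this increases a squared distance by at most $2$. Since $\|f_1\|^2\le p$, induction gives
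$$\|y^k\|^2\le\|x^k-f_{[k]}\|^2\le p+2k .$$

Every point of $\Omega$ has $\|y\|\ge\sqrt q/2$, and $d(x^0)=\sqrt q/2$. Thus $d(x^k)\le\frac12d(x^0)$ forces $p+2k\ge q/16$. It follows that $k/p\ge w^2/(32\varepsilon^2)-1$, which is the assertion. ∎

### 5.2. A polyhedral cone

Theorem 5.1 concerns the first halving of the error. On the cone over a cube the slow convergence is permanent. Write $x=(z,y)\in\mathbb R^p\times\mathbb R$, and put
$$\rho=\frac{2\varepsilon}{w\sqrt p},\qquad C=\{(z,y):\|z\|_\infty\le\rho y\},\qquad a_t=\Big(h_t,-\frac\varepsilon{\sqrt p}\Big)=\Big(h_t,-\frac{\rho w}2\Big).$$
The exact data are $\bar b=0$. Formula (5.3) holds again. By (5.2),
$$p\rho^2=\frac8{\kappa^2w^2}\le\frac14 .$$
Hence $y^2\le\|x\|^2\le\frac54y^2$ on $C$. Also $\|Ax\|\ge\varepsilon|y|$ by (5.1). So $\Omega=\{0\}$, $d(x)=\|x\|$, and (1.3) holds.

**Theorem 5.2.** *For this problem the following statements hold.*

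(a) *For exact data, every $x^0\in C$ and arbitrary real numbers $\theta_k$,*
$$\|x^{Np}\|\ge\tfrac12\exp\Big(-\frac{24N}{\kappa^2w^2}\Big)\|x^0\| .$$

(b) *For exact data and $\theta_k=\theta\in(0,1/\beta]$, there are $x^0\in C\setminus\{0\}$ and $\mu\in(0,1]$ such that $\|x^k\|=\mu^k\|x^0\|$ for all $k$, and*
$$1-\mu^{2p}\le\frac1{\kappa^2}\min\Big\{36\,\theta,\ \frac{1024}{\theta w^4}\Big\}.$$

(c) *For $\delta b=(\delta/\sqrt p)\mathbf 1$ with $\delta>0$, $\theta_k=\theta\in(0,1/\beta]$ and every $x^0\in C$,*
$$\limsup_{k\to\infty}\|x^k\|\ge\frac{\theta w^2\kappa\delta}{16\sqrt2}.$$

Since $w\ge\ell/3$, part (b) proves Theorem 1.1(ii). Part (c) completes the proof of Theorem 1.2, because $\bar x^k\to0$. Part (a) shows that on this cone even long, negative or adaptively chosen steps cannot improve on the order achieved by rule (4.1).

*Proof.* In all three cases $x^{k+1}=P_C(x^k+u_ka_{[k]})$, where $u_k=\theta_k(b^{[k]}-\langle a_{[k]},x^k\rangle)$. We first derive two inequalities that hold for arbitrary real $u_k$.

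For $\gamma\in[0,1]$ put
$$f_t=(\gamma\rho s_t,1)\in C,\qquad \phi_k=\langle x^k,f_{[k]}\rangle .$$
Since $p\rho^2\le\frac14$, we have $\frac34y^k\le\phi_k\le\frac54y^k$. Since $C$ is a cone, $\langle P_Cv,f_t\rangle\ge\langle v,f_t\rangle$ for all $v$. Moreover $\langle a_t,f_t\rangle=(\gamma-\frac12)\rho w$, and $|\langle x,f_{t+1}-f_t\rangle|\le4\gamma\rho^2y$ for $x\in C$. Therefore
$$\phi_{k+1}\ge\phi_k+\big(\gamma-\tfrac12\big)\rho w\,u_k-4\gamma\rho^2y^{k+1}. \tag{5.4}$$

For a cone we also have $\|P_Cv\|^2=\|v\|^2-\operatorname{dist}(v,C)^2$. For $v=x^k+u_ka_{[k]}$ the distance is at most $\|u_ka_{[k]}\|$. Hence
$$\|x^{k+1}\|^2\ge\|x^k\|^2+2u_k\langle a_{[k]},x^k\rangle. \tag{5.5}$$

(a) Take $\gamma=\frac12$ in (5.4). The term containing $u_k$ disappears, and we obtain $(1+3\rho^2)\phi_{k+1}\ge\phi_k$. Thus
$$\|x^k\|\ge\tfrac45\phi_k\ge\tfrac35e^{-3\rho^2k}y^0\ge\tfrac12e^{-3\rho^2k}\|x^0\| . \tag{5.6}$$
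Now put $k=Np$.

For (b) and (c), extend $S$ to $\mathbb R^{p+1}$ by leaving $y$ unchanged. Then $SC=C$ and $a_{[k]}=S^ka_1$. All entries of $b$ are equal, so $T_k=S^kT_0S^{-k}$. It follows that
$$x^k=S^k\Phi^kx^0,\qquad\text{where }\Phi=S^{-1}T_0 .$$
By (2.2), $\Phi$ is nonexpansive.

(b) For $b=0$ the map $\Phi$ is positively homogeneous. By (5.6) it maps $C\setminus\{0\}$ into itself. Dividing $\Phi x$ by its last coordinate therefore gives a continuous self-map of the cube $C\cap\{y=1\}$. Brouwer's theorem yields $x^0\in C$ with $y^0=1$ and $\Phi x^0=\mu x^0$, where $\mu>0$. Since $\Phi0=0$, we have $\mu\le1$. Hence $x^k=\mu^kS^kx^0$.

For this sequence $\phi_1=\mu\phi_0\le\phi_0$ and $y^1\le1$. Inequality (5.4) with $\gamma=0$ and with $\gamma=1$ gives
$$0\le u_0\le8\rho/w .$$
We also have $u_0=-\theta\langle a_1,x^0\rangle\le\frac32\theta\rho w$. Since $\|x^0\|\ge1$, inequality (5.5) gives $1-\mu^2\le2u_0^2/\theta$, and so $1-\mu^{2p}\le2pu_0^2/\theta$. Inserting the two bounds for $u_0$ and $p\rho^2=8/(\kappa^2w^2)$ proves (b).

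(c) By (1.5), the orbits of $\Phi$ in $C$ are bounded. A nonexpansive self-map of a Euclidean space with a bounded orbit has a fixed point [3]. Let $\hat x\in C$ be a fixed point of $\Phi$. Along the sequence of iterates $S^k\hat x$, the norm and $\phi_k$ are constant, and
$$u_k=\hat u:=\theta\big(\delta/\sqrt p-\langle a_1,\hat x\rangle\big).$$
Inequality (5.4) with $\gamma=0$ gives $\hat u\ge0$.

We claim that $\langle a_1,\hat x\rangle\le0$. If $\hat u>0$, this follows from (5.5). If $\hat u=0$, then $S\hat x=T_0\hat x=\hat x$, so $\hat z$ is constant and $\langle a_1,\hat x\rangle=-\frac12\rho w\hat y\le0$. This proves the claim, and hence $\hat u\ge\theta\delta/\sqrt p$.

Now let $x^0\in C$ be arbitrary. Applying (2.2) to $x^k$ and $S^k\hat x$ shows that $\sum_k(u_k-\hat u)^2<\infty$. So $u_k\to\hat u$. Average (5.4) with $\gamma=1$ over the first $k$ steps and let $k\to\infty$. Since $\phi_k$ is bounded, we obtain
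$$\limsup_{k\to\infty}y^k\ge\frac{w\hat u}{8\rho}\ge\frac{\theta w^2\delta}{16\varepsilon}.$$
This is (c), because $\varepsilon=\sqrt2/\kappa$. ∎

**Remark 5.3.** In [12] each block may have its own constraint set $C_t$. No polylogarithmic bound holds in that generality. Take $A=\mathrm{Id}$ on $\mathbb R^p$ and $b=0$, so that $\kappa=1$. Let $C_t$ be the line spanned by $(\sin(2\pi(j-t-1)/p))_{j=1}^p$, and start at a nonzero point of $C_p$.

The $t$th coordinate vanishes on $C_{t-1}$, where $C_0=C_p$. So every residual used by the method is zero, and each step only projects onto the next line. Whatever the relaxation parameters, a cycle multiplies the error by $\cos^p(2\pi/p)\ge1-2\pi^2/p$.

## 6. Conclusion

Projecting onto a fixed convex set after every block replaces $\log p$ by $\log^2p$ in the worst-case rate of cyclic block iteration. The second logarithm is unavoidable on the unit cube, while on the nonnegative orthant it disappears after an initial phase. With noisy data, the projections can enlarge the limiting error by a factor of order $\theta\log^2p$, and no more. Rule (4.1) attains the best possible order of convergence over all convex sets, and keeps the limiting error within $4\kappa\|\delta b\|$.

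These are worst-case results. The constants have not been optimized, and the extremal matrices are not tomographic ones. We do not know whether the initial phase in Theorem 4.1 can be shortened to $O(\log p)$ cycles.
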